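# Exact Reward Centroids for Inverse Reinforcement Learning from Finite and Partial Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the transfer of an expert's behavior to new environments and constraints through Inverse Reinforcement Learning (IRL). Many rewards explain the same behavior, and the policy that is best on average is obtained by planning with their *centroid*. Lazzati and Metelli found this centroid in closed form for three models of behavior. They assumed that the expert's policy is known exactly and, for the two stochastic models, that it reaches every state. We remove both assumptions without changing their priors. We give an exact formula for the centroid, and for the whole posterior, given *any finite dataset* in *any* finite environment. It holds for a general class of priors and of models of behavior, and it involves only single-state integrals and one matrix inverse. In contrast, under the classical uniform prior on the hypercube, we prove that the centroid is NP-hard to approximate within a constant. Finally, we improve the sample complexity of centroid estimation and show that, without full coverage, access to the dynamics is necessary.

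## 1 Introduction

In Imitation Learning, an agent acquires a skill from demonstrations. Often it must then act under other dynamics or additional constraints, where copying the expert's actions may be harmful or impossible. Inverse Reinforcement Learning (IRL) [15] approaches this problem by inferring a reward function and planning with it in the new setting.

The reward, however, is not identifiable. A whole *feasible set* of rewards explains the expert's policy [3, 14], and its elements may prescribe different behaviors after the transfer. "On-average" methods weight the rewards by a prior and plan with the resulting mean [17]. This mean is usually approximated by Markov Chain Monte Carlo (MCMC) [1, 17] or by variational inference [2, 4].

Lazzati and Metelli [13] introduced priors for which the mean, or *centroid*, has a closed form. Their result has two restrictions. First, it concerns infinite data. With a finite dataset they use a plug-in estimate, whose guarantee requires enough data to observe every state in the expert's support. Second, for stochastic experts, every state must be reachable in the demonstration environment. This excludes a basic case of transfer, in which the new environment opens up states that the expert could not visit.

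In this paper, we lift both restrictions. The obstacle is a Jacobian determinant that couples all the states. We show that it can be integrated exactly: its effect is to tilt each state toward one random action, distributed as the *last* action played in that state by a random walk.

**Contributions.** Our results are the following.

- We prove that, under the hypercube prior, approximating the finite-data centroid within $1/20$ is NP-hard (Section 3).
- We derive the exact centroid and posterior for *every dataset*, for a class of priors and models that contains those of [13]. This is our main result (Section 4.2).
- We extend the three centroid theorems of [13] to *every environment and expert's policy* for which the centroid exists (Section 4.3).
- We give rollout algorithms whose cost per state does not depend on the number of states, and we improve the sample complexity bounds of [13] (Section 5).
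- We work out two examples, one of which shows that expert data alone cannot determine the centroid (Section 6).

Appendix A discusses further related work, and Appendices B–E contain the proofs.

## 2 Preliminaries

**Notation.** We write $\Delta^{\mathcal A}$ for the simplex on $\mathcal A$, $e_a$ for a basis vector, $\mathbf 1$ for the all-ones vector and $\mathbb 1\{\cdot\}$ for an indicator. The *centroid* of a set is its mean under Lebesgue measure on its affine hull.

**Markov Decision Processes.** An environment is a tuple $\mathcal M=(\mathcal S,\mathcal A,s_0,p,\gamma)$ with $S$ states, $A\ge2$ actions, initial state $s_0$, transition model $p$ and discount $\gamma\in[0,1)$. For a policy $\pi$, let $P^\pi(s,s')=\sum_a\pi(a|s)p(s'|s,a)$ and
$$W_\pi=I-\gamma P^\pi,\qquad k_\pi=(\det W_\pi)^{-1/S}.$$
All principal minors of $W_\pi$ are positive, since $I-tP$ is invertible for every substochastic $P$ and $t\in[0,\gamma]$. Deterministic policies are identified with vectors $\mathbf b\in\mathcal A^{\mathcal S}$.

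**Value and advantage functions.** An *aggregator* is a monotone function $\Omega:\mathbb R^A\to\mathbb R$ with $\Omega(y+t\mathbf 1)=\Omega(y)+t$. It is 1-Lipschitz in $\|\cdot\|_\infty$. Hence each reward $r\in\mathbb R^{SA}$ determines a unique solution of
$$Q(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)V(s'),\qquad V(s)=\Omega(Q(s,\cdot)).$$
The *advantage* $x_s=Q(s,\cdot)-V(s)\mathbf 1$ lies in $\mathcal X=\{x:\Omega(x)=0\}$, and
$$r(s,a)=V(s)-\gamma\sum_{s'}p(s'|s,a)V(s')+x_s(a).\tag{1}$$

The gradient $\phi=\nabla\Omega$ exists almost everywhere, lies in $\Delta^{\mathcal A}$ and is invariant under shifts along $\mathbf 1$. Where it does not exist, we set it to the uniform distribution. We write $\phi_x$ for the policy $s\mapsto\phi(x_s)$.

The map $x\mapsto(x(a)-x(A))_{a<A}$ is a bijection from $\mathcal X$ to $\mathbb R^{A-1}$. We let $\sigma$ be Lebesgue measure in these coordinates.

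**Inverse Reinforcement Learning.** A *model of behavior* is an aggregator $\Omega$ together with a Borel map $\rho:\mathcal X\to\Delta^{\mathcal A}$. The expert plays $a$ in $s$ with probability $\rho(a|x_s)$. The three models of [13] are:

| Model | $\Omega(y)$ | $\rho(a\mid x)$ |
|---|---|---|
| OPT [15] | $\max_a y(a)$ | $\phi(x)(a)$, i.e., greedy |
| MCE [22] | $\lambda\log\sum_a e^{y(a)/\lambda}$ | $\phi(x)(a)=e^{x(a)/\lambda}$ |
| BIRL [17] | $\max_a y(a)$ | proportional to $e^{x(a)/\beta}$ |

We write $\tau$ for the temperature, $\lambda$ or $\beta$. The definition also covers $\epsilon$-greedy experts, general convex regularizers [7] and random-utility models [9].

Let $\mathcal S_E$ be the set of states with positive discounted occupancy under the expert's policy $\pi_E$, and let $\mathcal U=\mathcal S\setminus\mathcal S_E$. For OPT, the *feasible set* $\mathcal R^m_{\mathcal M,\pi_E}$ consists of the rewards for which $\pi_E$ maximizes the return from $s_0$. For MCE and BIRL, it consists of the rewards with $\rho(\cdot|x_s)=\pi_E(\cdot|s)$ on $\mathcal S_E$; in these models $\pi_E$ is positive on $\mathcal S_E$.

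## 3 Problem Setting and Existing Methods

We first define the two centroids of interest (Section 3.1) and then examine the available priors (Section 3.2).

### 3.1 Problem Setting

The learner observes the expert in $\mathcal M$. It must then choose a policy for an environment $\mathcal M'$ with the same states and actions, possibly under a cost constraint. The return of a policy is linear in $r$. Thus the suboptimality averaged over any distribution of rewards is minimized by constrained planning with the mean of that distribution [13, 17]. The relevant mean depends on what is observed.

- If $\pi_E$ is known on $\mathcal S_E$, it is the mean of a prior $w$ restricted to the feasible set.
- If we have a finite dataset $\mathcal D$ in which $(s,a)$ occurs $N(s,a)$ times, it is the posterior mean
$$r_{w,\mathcal D}=\frac{\int r\,w(r)L(r)\,dr}{\int w(r)L(r)\,dr},\qquad L(r)=\prod_{s,a}\rho(a|x_s)^{N(s,a)}.\tag{2}$$

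For trajectory data, $L$ is the likelihood up to a factor that does not depend on $r$.

### 3.2 Existing Methods

**The hypercube prior [17].** The classical choice is the uniform prior $\overline w$ on $[-1,1]^{SA}$. Lazzati and Metelli showed that it is biased in the space of policies. We show that it is also intractable.

**Theorem 3.1.** *Fix a model among OPT, MCE and BIRL. Given $\mathcal M$, $\mathcal D$ and, where relevant, the integer $1/\tau$ in unary, it is NP-hard to compute $\widehat r$ with $\|\widehat r-r_{\overline w,\mathcal D}\|_\infty\le 1/20$. This holds even for $A=4$, $\gamma=9/10$ and trajectories of length two.*

In particular, no MCMC method reaches this accuracy in polynomial time on all instances, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**The priors of Lazzati and Metelli [13].** Fix $C_1,C_2>0$. The prior $w^m_{\mathcal M}$ is uniform on the set $\mathscr R^m_{\mathcal M}$ of rewards with $\max_s\|x_s\|_\infty\le C_2$ and
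$$\|V\|_\infty\le C_1\quad\text{(MCE, BIRL)},\qquad \|V\|_\infty\le C_1\min_{\pi\in\Pi^*(r)}k_\pi\quad\text{(OPT)},$$
where $\Pi^*(r)$ is the set of policies that are optimal from every state. Let $r^m_{\mathcal M,\pi_E}$ be the centroid of $\mathscr R^m_{\mathcal M}\cap\mathcal R^m_{\mathcal M,\pi_E}$, and put
$$\eta^{\rm MCE}(s,a)=\lambda\log\pi_E(a|s),\qquad \eta^{\rm BIRL}(s,a)=\beta\log\frac{\pi_E(a|s)}{\max_{a'}\pi_E(a'|s)}.\tag{3}$$
The main theorems of [13, Section 4.2] compute $r^{\rm OPT}_{\mathcal M,\pi_E}$ for *deterministic* $\pi_E$. For MCE and BIRL, they show that $r^m_{\mathcal M,\pi_E}=\eta^m$ when $\mathcal S_E=\mathcal S$ and $C_2$ is large enough. The centroid (2) is not computed there.

## 4 Our Approach

We introduce a class of priors (Section 4.1), solve (2) for all of them (Section 4.2), and then treat a known expert's policy (Section 4.3).

### 4.1 Separable Priors and Last-Exit Policies

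We call a prior *separable* if
$$w(r)=g\big(V/k_{\phi_x}^{\theta}\big)\prod_{s}h_s(x_s),\qquad\theta\in\{0,1\},\tag{4}$$
where $g,h_s\ge0$ are Borel, $g(-V)=g(V)$, and $0<\int(1+\|V\|)g(V)\,dV<\infty$.

Take $g=\mathbb 1\{\|V\|_\infty\le C_1\}$ and $h_s=\mathbb 1\{\|x\|_\infty\le C_2\}$. Then $\theta=0$ gives $w^{\rm MCE}_{\mathcal M}$ and $w^{\rm BIRL}_{\mathcal M}$. The choice $\theta=1$ gives $w^{\rm OPT}_{\mathcal M}$, except on the null set of rewards with ties.

The *single-state posterior* at $s$ is the probability measure
$$\nu_s(dx)=Z_s^{-1}\,h_s(x)\prod_a\rho(a|x)^{N(s,a)}\,\sigma(dx).$$
We assume that $0<Z_s<\infty$ and that $\nu_s$ has a finite mean. For the priors $w^m_{\mathcal M}$, this holds whenever (2) is defined. Set
$$\bar\pi(b|s)=\int\phi(x)(b)\,\nu_s(dx),\qquad \nu_s^b(dx)=\frac{\phi(x)(b)}{\bar\pi(b|s)}\,\nu_s(dx),\qquad \mu_s^b=\int x\,\nu_s^b(dx).\tag{5}$$
If $\bar\pi(b|s)=0$, we put $\nu^b_s=\nu_s$. None of these quantities involves the dynamics.

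The dynamics enter through one object. For a policy $\pi$, let $G=W_\pi^{-1}$ and define the *last-exit policy*
$$q_\pi(b|s)=\pi(b|s)\Big(G(s,s)-\gamma\sum_{s'}p(s'|s,b)\,G(s',s)\Big).\tag{6}$$
A *rollout* of $\pi$ follows $\pi$ in $\mathcal M$ and stops after each action with probability $1-\gamma$. Let $\pi^{s\to b}$ be $\pi$ modified to play $b$ in $s$, and define
$$\mathbb Q_\pi(\mathbf b)=\frac{\det W_{\mathbf b}}{\det W_\pi}\prod_s\pi(b_s|s),\qquad \mathbf b\in\mathcal A^{\mathcal S}.$$

**Proposition 4.1.** *For every policy $\pi$:*

1. *$\mathbb Q_\pi$ is a probability distribution, and its marginal at $s$ is $q_\pi(\cdot|s)$.*
2. *If $\pi(b|s)>0$, then $\mathbb Q_\pi$ conditioned on $b_s=b$ equals $\mathbb Q_{\pi^{s\to b}}$.*
3. *$q_\pi(\cdot|s)$ is the law of the last action played in $s$ by a rollout of $\pi$ started at $s$.*

### 4.2 Closed-Form Centroids for Arbitrary Datasets

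**Theorem 4.2 (Main result).** *For every environment, model of behavior, separable prior and dataset as above,*
$$r_{w,\mathcal D}(s,a)=\begin{cases}\sum_b q_{\bar\pi}(b|s)\,\mu_s^b(a)&\text{if }\theta=0,\\[2pt] \sum_b \bar\pi(b|s)\,\mu_s^b(a)&\text{if }\theta=1.\end{cases}\tag{7}$$
*Moreover, the posterior is the law of the reward (1) generated as follows:*

1. *Draw $\mathbf b\sim\mathbb Q_{\bar\pi}$ if $\theta=0$, or draw $b_s\sim\bar\pi(\cdot|s)$ independently if $\theta=1$.*
2. *Given $\mathbf b$, draw $x_s\sim\nu_s^{b_s}$ independently.*
3. *Independently draw $V'$ with density proportional to $g$, and set $V=k_{\phi_x}^\theta V'$.*

*The normalizing constant is $\int wL\,dr=(\det W_{\bar\pi})^{1-\theta}\,\big(\int g\big)\prod_sZ_s$.*

Thus an $SA$-dimensional integral reduces to $(A-1)$-dimensional integrals and one matrix inverse. Planning with (7) minimizes the average suboptimality exactly, at every sample size.

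To make the formula explicit, let $N_s=(N(s,a))_a$ and let $\psi$ be the digamma function. Define the incomplete multivariate Beta function
$$B(n)=\int_{\Xi}\prod_a\xi_a^{n_a-1}\,d\xi,\qquad \Xi=\{\xi\in\Delta^{\mathcal A}:\ \min_a\xi_a\ge e^{-C_2/\lambda}\}.$$

**Corollary 4.3.** *Whenever (2) is defined, the following hold.*

1. *For $w^{\rm OPT}_{\mathcal M}$, we have $r_{w,\mathcal D}=\frac{C_2}{2}(\bar\pi-1)$. Here $\bar\pi(a|s)=\mathbb 1\{N(s,a)>0\}$ at visited states, and $\bar\pi(a|s)=1/A$ elsewhere.*
2. *For $w^{\rm MCE}_{\mathcal M}$, we have $\bar\pi(b|s)=B(N_s+e_b)/B(N_s)$ and*
$$r_{w,\mathcal D}(s,a)=\lambda\sum_b q_{\bar\pi}(b|s)\,(\partial_a\log B)(N_s+e_b).$$
3. *For $w^{\rm BIRL}_{\mathcal M}$, consider the measure $\prod_a\rho(a|x)^{N(s,a)}dx$ on the face $\{x\in[-C_2,0]^A:x(b)=0\}$. The first line of (7) holds, with $\bar\pi(b|s)$ proportional to the mass of this measure and $\mu^b_s$ equal to its mean.*
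4. *For MCE with $h_s(x)=\exp(\alpha\sum_ax(a)/\lambda)$ and $\alpha>0$, let $n_{sa}=N(s,a)+\alpha$ and $n_s=\sum_an_{sa}$. Then $\bar\pi(a|s)=n_{sa}/n_s$ and*
$$\frac{r_{w,\mathcal D}(s,a)}{\lambda}=\psi(n_{sa})-\psi(n_s)+(1-\theta)\,\frac{q_{\bar\pi}(a|s)-\bar\pi(a|s)}{n_{sa}}.$$

We note three consequences. First, by item 1, the OPT estimator of [13] is, up to rescaling, the exact centroid for every dataset.

Second, under $w^{\rm BIRL}_{\mathcal M}$ with no data, Theorem 4.2 shows that $\mathbf b$ is the optimal policy with probability proportional to $\det W_{\mathbf b}$. This is compatible with the unbiasedness results of [13], which for BIRL compare surface volumes of feasible sets rather than probabilities.

Third, for all three models, using the same $g$ and $h_s$ with $\theta=1$ makes the prior law of the expert's policy independent of $\mathcal M$ and invariant under relabeling the actions in any state. The centroid can then be computed from $\mathcal D$ alone.

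### 4.3 Closed-Form Centroids without Coverage

We return to the centroids $r^m_{\mathcal M,\pi_E}$ of [13]. Let $q_{\rm unif}$ be the last-exit policy of the uniform policy.

**Theorem 4.4 (OPT).** *For every $\mathcal M$ and every $\pi_E$, deterministic or not,*
$$r^{\rm OPT}_{\mathcal M,\pi_E}(s,a)=\frac{C_2}{2}\cdot\begin{cases}\mathbb 1\{\pi_E(a|s)>0\}-1&\text{if }s\in\mathcal S_E,\\ 1/A-1&\text{if }s\notin\mathcal S_E.\end{cases}$$

**Theorem 4.5 (MCE).** *Suppose that $|\eta^{\rm MCE}|\le C_2$ on $\mathcal S_E\times\mathcal A$. For every $\mathcal M$,*
$$r^{\rm MCE}_{\mathcal M,\pi_E}(s,a)=\begin{cases}\eta^{\rm MCE}(s,a)&\text{if }s\in\mathcal S_E,\\ v\,q_{\rm unif}(a|s)-u&\text{if }s\notin\mathcal S_E.\end{cases}$$
*Here $u=-A\lambda\,\mathbb E[\xi_2\log\xi_1]$ and $v=A\lambda\,\mathbb E[(\xi_1-\xi_2)\log\xi_1]$, where $\xi$ has density proportional to $\prod_a\xi_a^{-1}$ on $\Xi$. We have $0<v\le C_2$, unless $\Xi$ is a single point, in which case $\xi$ is that point and $v=0$.*

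**Theorem 4.6 (BIRL).** *Suppose that $|\eta^{\rm BIRL}|\le C_2$ on $\mathcal S_E\times\mathcal A$. For every $\mathcal M$, with $u=v=C_2/2$,*
$$r^{\rm BIRL}_{\mathcal M,\pi_E}(s,a)=\begin{cases}\eta^{\rm BIRL}(s,a)&\text{if }s\in\mathcal S_E,\\ v\,q_{\rm unif}(a|s)-u&\text{if }s\notin\mathcal S_E.\end{cases}$$

The conditions on $C_2$ cannot be weakened, since the set being averaged is empty when they fail. The theorems of [13] are the cases of deterministic $\pi_E$ (OPT) and of $\mathcal S_E=\mathcal S$ (MCE, BIRL). Outside the expert's support, the MCE and BIRL centroids favor the actions after which a random walk is least likely to return to the current state.

## 5 Sample Complexity Analysis

A simulator of $\mathcal M$ can replace the matrix inverse in (6).

**Proposition 5.1.** *In Theorem 4.2, let $\theta=0$. A rollout uses $\gamma/(1-\gamma)$ simulated transitions on average, and:*

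1. *Suppose that $h_s$ vanishes outside $[-C_2,0]^A$. Then $\lceil\frac{C_2^2}{2\epsilon^2}\log\frac{2A}{\delta}\rceil$ rollouts estimate $r_{w,\mathcal D}(s,\cdot)$ within $\epsilon$ in $\|\cdot\|_\infty$, with probability at least $1-\delta$.*
2. *An exact posterior sample can be generated from $S$ rollouts, $S$ draws from single-state laws $\nu^b_s$, and one draw from $g$.*

Next, we estimate $r^m_{\mathcal M,\pi_E}$ for MCE and BIRL from $N$ independent expert trajectories of length $H$. Let $\gamma>0$ and $\pi_{\min}=\min_{s\in\mathcal S_E,a}\pi_E(a|s)$. Let $p_{\min}$ be the smallest probability that a trajectory visits a given state of $\mathcal S_E$. We assume $p_{\min}>0$, which holds if $H\ge S$.

**Algorithm 1.** As in [13], let $N_1(s,a)$ count the trajectories that play $a$ at their first visit to $s$.

- At a visited state, return (3) with $\pi_E(\cdot|s)$ replaced by the normalized counts $N_1(s,\cdot)$. Return $-C_2$ where a count is zero.
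- At an unvisited state, run $K$ rollouts of the uniform policy from $s$. Return $v\,\widehat q(a|s)-u$, where $\widehat q(\cdot|s)$ is the empirical law of the last action played in $s$.

**Theorem 5.2.** *Let $\epsilon,\delta\in(0,1)$. Under the condition of Theorem 4.5 or 4.6, Algorithm 1 satisfies $\|\widehat r-r^m_{\mathcal M,\pi_E}\|_\infty\le\tau\epsilon$ with probability at least $1-\delta$, provided that*
$$N\ge\frac{15\log(4SA/\delta)}{\epsilon^2\,p_{\min}\,\pi_{\min}},\qquad K\ge\frac{C_2^2\log(4SA/\delta)}{2\tau^2\epsilon^2}.$$

At the same accuracy, the bounds stated in [13, Section 5] have $16\log^2(4SA/\delta)$ (MCE) and $33\log^2(8SA/\delta)$ (BIRL) in the numerator. They also require $\mathcal S_E=\mathcal S$ and a known lower bound on $\pi_{\min}$.

## 6 Numerical Examples

Both examples are exact calculations with two states and two actions.

**An unreachable state.** Let $s_0$ be absorbing. In $s_1$, action 1 stays and action 2 moves to $s_0$. Equation (6) gives
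$$q_{\rm unif}(\cdot|s_1)=\Big(\frac{1-\gamma}{2-\gamma},\ \frac1{2-\gamma}\Big).$$
So the MCE and BIRL centroids prefer action 2 by $v\gamma/(2-\gamma)$.

Exchanging the two actions in $s_1$ reverses this preference but leaves the law of the expert's data unchanged. Now let $\mathcal M'$ start in $s_1$ and make $s_1$ absorbing. In one of the two instances, any method that uses only expert data exceeds the optimal average suboptimality by at least
$$\frac{v\gamma}{2(2-\gamma)(1-\gamma')}$$
in expectation, where $\gamma'$ is the discount of $\mathcal M'$. This holds for every $N$, so Algorithm 1 needs some access to the dynamics.

**A balanced dataset.** In both states, let action 1 stay and action 2 switch state. Use the prior of Corollary 4.3(4) with $\theta=0$, and suppose that all $n_{sa}$ equal $n$. Then $q_{\bar\pi}(\cdot|s)=(\frac12-\frac\gamma4,\frac12+\frac\gamma4)$. A plug-in estimate based on these counts ties the two actions, while the exact centroid prefers switching by $\lambda\gamma/(2n)$.

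## 7 Conclusion

We computed reward centroids exactly, without assumptions on the amount of data or on coverage, for a class of priors containing those of [13]. For the hypercube prior, we showed that even a coarse approximation is NP-hard.

**Limitations and future directions.** The spaces are finite and rewards depend on both state and action. The priors depend on $\mathcal M$, as in [13]. For truncated priors, the single-state integrals are not elementary in general. Theorem 3.1 concerns worst-case datasets, and we ran no experiments. We leave open the case of feature-based rewards and that of demonstrations from several environments.

## A Additional Related Work

The closest work is [13], from which we take the problem, the priors $w^m_{\mathcal M}$ and the idea of cancelling a determinant with $k_\pi$. The parametrization (1) of feasible sets appears in [3, 14, 20]. The change of variables from rewards to $Q$-values, including its Jacobian for $\Omega=\max$, is used by Bajgar et al. [1] inside an MCMC sampler. Our contribution is its exact integration.

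Proposition 4.1 adapts to actions the determinant and Green's function identities behind Wilson's spanning-tree algorithm [11, 21]. The sampler of Proposition 5.1 is modeled on that algorithm. Related determinant-weighted Dirichlet integrals arise for random walks in random environments [18].

Priors placed directly on policies or on values were considered in [5, 19]. Recent work studies the selection of a feasible reward [10] and statistical inference and transfer for soft-optimal experts [8, 12]. To our knowledge, none of these computes the centroids above.

Rademacher [16] proved that computing the centroid of a polytope is #P-hard. Theorem 3.1 instead concerns constant accuracy, and it exploits the non-convexity caused by unvisited states. It does not conflict with the rapid-mixing result of [17], which assumes rewards of size $O(1/S)$.

## B Additional Notation and Change of Variables

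For $\mathcal T\subseteq\mathcal S$, a subscript $\mathcal T$ denotes restriction to the states in $\mathcal T$, and $W^{\mathcal T}_\pi$ is the corresponding principal submatrix. An empty determinant equals 1.

We use the area formula [6, Section 3.3]: if $F$ is a Lipschitz bijection of $\mathbb R^d$, then $\int f=\int (f\circ F)\,|\det DF|$ for every Borel $f\ge0$.

**Lemma B.1.** *Fix $\mathcal T\subseteq\mathcal S$ and the values of $V$ outside $\mathcal T$. Then (1) is a bijection from $(V_{\mathcal T},x_{\mathcal T})\in\mathbb R^{\mathcal T}\times\mathcal X^{\mathcal T}$ to $r_{\mathcal T}\in\mathbb R^{\mathcal T\times\mathcal A}$, and*
$$dr_{\mathcal T}=\det W^{\mathcal T}_{\phi_x}\;dV_{\mathcal T}\prod_{s\in\mathcal T}\sigma(dx_s).$$

*Proof.* For $y\in\mathbb R^A$, put $z=(y(a)-y(A))_{a<A}$. The linear map $y\mapsto(z,y(A))$ preserves volume. Since $\Omega(y)=y(A)+\Omega(z,0)$, Fubini's theorem shows that the bijection $y\mapsto(z,\Omega(y))$ preserves volume too. Hence $dQ_{\mathcal T}=dV_{\mathcal T}\prod_{s\in\mathcal T}\sigma(dx_s)$.

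Let $P$ be the matrix with entries $p(s'|s,a)$ for $s,s'\in\mathcal T$. Then
$$r_{\mathcal T}=F(Q_{\mathcal T})=Q_{\mathcal T}-\gamma P\,\Omega(Q_{\mathcal T})-\text{const},$$
where $\Omega$ acts state by state. The map $F$ is Lipschitz. It is bijective by Banach's fixed point theorem, because $\gamma P\Omega$ is a contraction in $\|\cdot\|_\infty$.

Almost everywhere, $DF=I-\gamma P\Phi$ with $\Phi(s,(s',a))=\mathbb 1\{s=s'\}\phi(x_s)(a)$. Finally, $\det(I-\gamma P\Phi)=\det(I-\gamma\Phi P)=\det W^{\mathcal T}_{\phi_x}>0$. ∎

**Lemma B.2.** *For $\Omega=\max$, the measure $\sigma$ is Lebesgue measure on each face $\mathcal X_b=\{x\le0:x(b)=0\}$, and $\phi=e_b$ almost everywhere on $\mathcal X_b$. For MCE, writing $x=\lambda\log\xi$ with $\xi\in\Delta^{\mathcal A}$, we have $\phi(x)=\xi$ and $\sigma(dx)\propto\prod_a\xi_a^{-1}d\xi$.*

*Proof.* On $\mathcal X_b$, the coordinates $(x(a))_{a\ne b}$ and $(x(a)-x(A))_{a<A}$ are integer linear functions of each other. The determinant of the change of coordinates is therefore $\pm1$. Off a null set, $b$ is the unique maximizer.

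For MCE, the Jacobian matrix of $(\xi_a)_{a<A}\mapsto(\lambda\log(\xi_a/\xi_A))_{a<A}$ is $\lambda(\operatorname{diag}(1/\xi_a)+\mathbf 1\mathbf 1^\top/\xi_A)$. Its determinant is $\lambda^{A-1}/\prod_{a\le A}\xi_a$. ∎

## C Proofs for Section 3

*Proof of Theorem 3.1.* We reduce from 3-SAT. Take a formula with $n$ variables, and set
$$\kappa=200^{-7},\qquad M=\big\lceil1600\log(320\kappa^{-n})\big\rceil,\qquad R=\Big\lceil\frac2\kappa\log(200\kappa^{-M})\Big\rceil .$$
Both $M$ and $R$ are $O(n)$. Introduce new variables $z_1,\dots,z_M$. For every clause $C$ and every $l\le M$, create $R$ copies of the four-literal clause $C\vee z_l$. Let $J$ be the total number of copies, and put $1/\tau=260J$.

**The instance.** Let $A=4$ and $\gamma=0.9$. Every literal $\ell$ of the $n+M$ variables is an absorbing state. Every copy $c=(\ell_1\vee\dots\vee\ell_4)$ has three states $c,c^+,c^-$, with these transitions:

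- In $c$, action 1 leads to $c^+$ and the other actions lead to $c^-$.
- In $c^-$, every action draws $i\in\{1,\dots,4\}$ uniformly and leads to $\neg\ell_i$.
- In $c^+$, action $j$ does the same, except that it leads to $\ell_j$ when $i=j$.

From $s_0$, every action leads to a uniformly random state $c$. The dataset contains the trajectory $(s_0,1,c,1)$ once for each $c$.

Below, $\mathbb P$ and $\mathbb E$ refer to the prior, under which the rewards are independent and uniform on $[-1,1]$. The likelihood factor of $s_0$ has positive mean and depends only on $r(s_0,\cdot)$, on which no other factor depends. We may therefore drop it and write $L=\prod_cL_c$, with $L_c=\rho(1|x_c)$.

**One clause.** Put $y_\ell=\max_ar(\ell,a)$, $d_\ell=y_\ell-y_{\neg\ell}$ and $D_c=\max_jd_{\ell_j}$. For $\Omega=\max$ we have $V(\ell)=10y_\ell$. Hence, for $a\ne1$,
$$Q(c,1)-Q(c,a)=r(c,1)-r(c,a)+0.9\Big[\max_j\big(r(c^+,j)+\tfrac94d_{\ell_j}\big)-\max_jr(c^-,j)\Big].\tag{8}$$
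If $D_c\ge1.95$, then (8) is at least $-2+0.9(4.3875-2)>0.1$.

Let $E_c$ be the event that $r(c,1)$ and all four $r(c^+,j)$ are at most $-0.99$, while $r(c,2)$ and $r(c^-,1)$ are at least $0.99$. Its probability is $\kappa$. If $D_c\le1.8$ and $E_c$ holds, then (8) with $a=2$ is at most $-1.98+0.9(4.05-1.98)<-0.1$.

For MCE, we have $\max\le\Omega\le\max+\tau\log4$. So the soft $Q$-values exceed the ordinary ones by an amount in $[0,9\tau\log4]\subseteq[0,0.05]$. In all three models we obtain:

- If $D_c\ge1.95$, then $L_c\ge1-3e^{-0.05/\tau}\ge1-1/(2J)$.
- If $D_c\le1.8$ and $E_c$ holds, then $L_c\le1/2$.

Let $\mathcal F$ be the $\sigma$-field generated by the rewards at the literal states. The $L_c$ are conditionally independent given $\mathcal F$, and each $E_c$ is independent of $\mathcal F$. Therefore:

- **(a)** If $D_c\ge1.95$ for all $c$, then $L\ge1/2$.
- **(b)** If $D_c\le1.8$ for at least $R$ copies, then $\mathbb E[L|\mathcal F]\le(1-\kappa/2)^R$.

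Also, $\mathbb P(d_\ell\ge1.95)\ge\kappa$, since it suffices that $r(\ell,1)\ge0.99$ and all $r(\neg\ell,a)\le-0.99$. These events are independent for distinct variables.

**The test statistic.** Let
$$T(r)=\frac1M\sum_{l=1}^M\sum_{a=1}^4\big(r(z_l,a)-r(\neg z_l,a)\big)\in[-8,8].$$
By linearity, $T(r_{\overline w,\mathcal D})=\mathbb E[TL]/\mathbb E[L]$.

Suppose that the formula is satisfiable. With probability at least $\kappa^n$, all $n$ true literals of a fixed satisfying assignment have $d_\ell\ge1.95$. By (a), $\mathbb E[L]\ge\kappa^n/2$. Hoeffding's inequality gives $\mathbb P(T\ge0.1)\le e^{-M/1600}$. Hence
$$T(r_{\overline w,\mathcal D})\le0.1+16\kappa^{-n}e^{-M/1600}\le0.15 .$$

Suppose that the formula is unsatisfiable. Applying (a) to the literals $z_l$ gives $\mathbb E[L]\ge\kappa^M/2$. For any $r$, assign each original variable the value true exactly when its positive literal has $d_\ell>0$. Some clause $C$ is violated, and its literals all have $d_\ell\le0$.

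If $d_{z_l}\le1.8$ for some $l$, then (b) applies to the copies of $C\vee z_l$. The posterior probability that such an $l$ exists is thus at most $2\kappa^{-M}e^{-\kappa R/2}\le0.01$.

Otherwise, every $l$ has $d_{z_l}>1.8$, and hence $y_{\neg z_l}<-0.8$. Then
$$\sum_a\big(r(z_l,a)-r(\neg z_l,a)\big)\ge y_{z_l}-3-4y_{\neg z_l}=d_{z_l}-3(1+y_{\neg z_l})\ge1.2 .$$
It follows that $T(r_{\overline w,\mathcal D})\ge0.99\cdot1.2-0.08>1.1$.

An error of $1/20$ in $\|\cdot\|_\infty$ changes $T$ by at most $0.4$. So the formula is satisfiable if and only if $T(\widehat r)<0.6$. ∎

## D Proofs for Section 4

### D.1 Last-Exit Policies

*Proof of Proposition 4.1.* Row $s$ of $W_\pi$ equals $\sum_b\pi(b|s)\big(e_s-\gamma p(\cdot|s,b)\big)$. The determinant is linear in each row, so
$$\det W_\pi=\sum_{\mathbf b}\det W_{\mathbf b}\prod_s\pi(b_s|s).\tag{9}$$
All these determinants are positive, so $\mathbb Q_\pi$ is a probability distribution. Applying (9) to $\pi^{s\to b}$ gives
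$$\mathbb Q_\pi(b_s=b)=\pi(b|s)\,\frac{\det W_{\pi^{s\to b}}}{\det W_\pi}.$$
Dividing $\mathbb Q_\pi(\mathbf b)$ by this quantity proves item 2.

The matrix $W_{\pi^{s\to b}}G$ agrees with the identity outside row $s$. Its determinant is therefore its $(s,s)$ entry, which is the bracket in (6). This proves item 1.

For item 3, note that $G(s',s)$ is the expected number of visits to $s$ of a rollout from $s'$. By the Markov property, that rollout visits $s$ with probability $G(s',s)/G(s,s)$. So, after playing $b$ in $s$, a rollout never returns to $s$ with probability
$$1-\gamma\sum_{s'}p(s'|s,b)\frac{G(s',s)}{G(s,s)}.$$
A rollout from $s$ plays $b$ in $s$ on average $G(s,s)\pi(b|s)$ times. Summing over the time of the last visit gives the product of these two quantities, which is (6). ∎

### D.2 Arbitrary Datasets

*Proof of Theorem 4.2.* Apply Lemma B.1 with $\mathcal T=\mathcal S$. For fixed $x$, substitute $V=k^\theta_{\phi_x}V'$, so that $dV=(\det W_{\phi_x})^{-\theta}dV'$. We get
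$$w(r)L(r)\,dr=\Big(\prod_sZ_s\Big)\;g(V')\,dV'\;\cdot\;(\det W_{\phi_x})^{1-\theta}\prod_s\nu_s(dx_s).\tag{10}$$

If $\theta=1$, the $x_s$ are independent with laws $\nu_s=\sum_b\bar\pi(b|s)\nu_s^b$.

If $\theta=0$, apply (9) to the policy $\phi_x$ and use $\phi(x)(b)\,\nu_s(dx)=\bar\pi(b|s)\,\nu^b_s(dx)$:
$$\begin{aligned}\det W_{\phi_x}\prod_s\nu_s(dx_s)&=\sum_{\mathbf b}\det W_{\mathbf b}\prod_s\bar\pi(b_s|s)\,\nu_s^{b_s}(dx_s)\\&=\det W_{\bar\pi}\sum_{\mathbf b}\mathbb Q_{\bar\pi}(\mathbf b)\prod_s\nu_s^{b_s}(dx_s).\end{aligned}\tag{11}$$
In both cases, this gives the stated posterior and normalizing constant.

It remains to take the mean. The function $k_\pi$ is continuous on the compact set of policies, hence bounded. The vector $V'$ is integrable, symmetric and independent of $x$. Thus $\mathbb E[V]=0$, and (1) gives $\mathbb E[r(s,a)]=\mathbb E[x_s(a)]=\mathbb E[\mu_s^{b_s}(a)]$. The law of $b_s$ is $\bar\pi(\cdot|s)$ if $\theta=1$, and $q_{\bar\pi}(\cdot|s)$ if $\theta=0$ by Proposition 4.1(1). This proves (7). ∎

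*Proof of Corollary 4.3.* We insert Lemma B.2 into (5).

1. At a visited state, $\nu_s$ is uniform on $\mathcal X_b\cap[-C_2,0]^A$, where $b$ is the demonstrated action. This action is unique because $Z_s>0$. At an unvisited state, $\nu_s$ is uniform on the union of the $A$ truncated faces. Whenever $\bar\pi(b|s)>0$, we have $\mu_s^b(a)=-\frac{C_2}2\mathbb 1\{a\ne b\}$. Apply (7) with $\theta=1$.

2. In the coordinates $\xi$, the law $\nu_s^b$ has density $\prod_a\xi_a^{n_a-1}/B(n)$ on $\Xi$, with $n=N_s+e_b$. Differentiating $B$ under the integral sign gives $\mu^b_s(a)=\lambda(\partial_a\log B)(n)$.

3. The law $\nu_s^b$ is $\nu_s$ conditioned on $\mathcal X_b$, and $\bar\pi(b|s)=\nu_s(\mathcal X_b)$.

4. The law $\nu_s$ is Dirichlet with parameters $(n_{sa})_a$, and $\nu^b_s$ is Dirichlet with parameters $(n_{sa})_a+e_b$. Hence $\mu_s^b(a)/\lambda=\psi(n_{sa}+\mathbb 1\{a=b\})-\psi(n_s+1)$. Conclude with $\psi(t+1)=\psi(t)+1/t$ and $1/n_s=\bar\pi(a|s)/n_{sa}$. ∎

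### D.3 Centroids without Coverage

We first compute the volume element of the feasible set, for the three models at once. Let
$$\mathcal Z=\{(s,a):s\in\mathcal S_E,\ \pi_E(a|s)>0\},\qquad\mathcal Y=(\mathcal S_E\times\mathcal A)\setminus\mathcal Z .$$
For MCE and BIRL, $\mathcal Y$ is empty. Put $\eta^{\rm OPT}=0$.

A reward is feasible if and only if $x_s(a)=\eta^m(s,a)$ on $\mathcal Z$. For MCE and BIRL, this follows by inverting $\rho$ on $\mathcal X$. For OPT, telescoping (1) shows that the return of $\pi_E$ is $V(s_0)+\mathbb E_{\pi_E}\sum_t\gamma^tx_{s_t}(a_t)$, and the claim follows from $x\le0$. Thus the feasible rewards correspond bijectively to the parameters
$$V\in\mathbb R^S,\qquad x_{\mathcal U}\in\mathcal X^{\mathcal U},\qquad x_{\mathcal Y}\in(-\infty,0]^{\mathcal Y}.$$

By the definition of $\mathcal S_E$,
$$\gamma\,p(s'|s,a)=0\qquad\text{for }(s,a)\in\mathcal Z,\ s'\in\mathcal U.\tag{12}$$
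Hence $r_{\mathcal Z}=\eta^m+\Lambda V_{\mathcal S_E}$ for a fixed linear map $\Lambda$. This map is injective, because averaging its rows with $\pi_E$ gives the invertible matrix $W^{\mathcal S_E}_{\pi_E}$. The feasible set therefore lies in the affine space
$$(\eta^m+\operatorname{im}\Lambda)\times\mathbb R^{\mathcal U\times\mathcal A}\times\mathbb R^{\mathcal Y},$$
whose volume element is a constant multiple of $dV_{\mathcal S_E}\,dr_{\mathcal U}\,dr_{\mathcal Y}$.

For fixed $V_{\mathcal S_E}$, Lemma B.1 with $\mathcal T=\mathcal U$ transforms $dr_{\mathcal U}$. For fixed $V$, the vector $r_{\mathcal Y}$ is a translate of $x_{\mathcal Y}$. So the volume element on the feasible set is proportional to
$$\det W^{\mathcal U}_{\phi_x}\;dV\,dx_{\mathcal Y}\prod_{s\in\mathcal U}\sigma(dx_s).\tag{13}$$

There is one degenerate case: MCE with $\Xi$ a single point, that is, $C_2=\lambda\log A$. There all advantages equal $-\lambda\log A$, and the set being averaged is an injective affine image of $[-C_1,C_1]^S$. Its centroid is the constant $-\lambda\log A$, as claimed.

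In every other case the set has positive measure under (13), so (13) defines its centroid. Let $\nu$ be $\sigma$ restricted to $\{\|x\|_\infty\le C_2\}$ and normalized. By Lemma B.2, it is invariant under permutations of the actions, so $\int\phi\,d\nu$ is uniform. Define $\nu^b$ and $\mu^b$ from $\nu$ as in (5).

*Proof of Theorem 4.4.* For almost all parameters, $x_{\mathcal Y}<0$ and each $x_s$ with $s\in\mathcal U$ has a unique zero. Then $\Pi^*(r)$ consists of the policies that are supported on $\mathcal Z$ in $\mathcal S_E$ and equal $\phi_x$ on $\mathcal U$. By (12), each of them satisfies $\det W_\pi=\det W_\pi^{\mathcal S_E}\det W^{\mathcal U}_{\phi_x}$.

The maximum $D$ of the first factor over these policies does not depend on $r$. The bound on $V$ thus reads
$$\|V\|_\infty\le C_1\big(D\det W^{\mathcal U}_{\phi_x}\big)^{-1/S}.$$
This cube is symmetric, so $\mathbb E[V]=0$. Its volume cancels the determinant in (13). Hence $x_{\mathcal Y}$ is uniform on $[-C_2,0]^{\mathcal Y}$, and $x_s\sim\nu$ for $s\in\mathcal U$. The mean of $x_s(a)$ is $0$ on $\mathcal Z$, $-C_2/2$ on $\mathcal Y$, and $-\frac{C_2}2(1-1/A)$ on $\mathcal U\times\mathcal A$. ∎

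*Proof of Theorems 4.5 and 4.6.* By (13), $V$ is uniform on $[-C_1,C_1]^S$. The centroid is therefore $\mathbb E[x]$, which equals $\eta^m$ on $\mathcal S_E$. The law of $x_{\mathcal U}$ is proportional to $\det W^{\mathcal U}_{\phi_x}\prod_{s\in\mathcal U}\nu(dx_s)$.

Let $\pi_x$ be the policy that is uniform on $\mathcal S_E$ and equals $\phi_x$ on $\mathcal U$. Since $\mathcal Y$ is empty, (12) shows that $\det W_{\pi_x}$ is a constant multiple of $\det W^{\mathcal U}_{\phi_x}$. Expanding $\det W_{\pi_x}$ by (9), as in (11), we find that $x_{\mathcal U}$ has law
$$\sum_{\mathbf b}\mathbb Q_{\rm unif}(\mathbf b)\prod_{s\in\mathcal U}\nu^{b_s}(dx_s).$$
Thus $\mathbb E[x_s(a)]=\sum_bq_{\rm unif}(b|s)\mu^b(a)$ for $s\in\mathcal U$.

By symmetry, $\mu^b(a)=v\,\mathbb 1\{a=b\}-u$, with $u=-\mu^2(1)$ and $v=\mu^1(1)-\mu^2(1)$. This gives the stated form. Since $\mu^b\in[-C_2,0]^A$, we have $v\le C_2$.

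For BIRL, $\mu^1(1)=0$ and $\mu^2(1)=-C_2/2$. For MCE, $\mu^b(a)=A\lambda\,\mathbb E[\xi_b\log\xi_a]$. Exchanging $\xi_1$ and $\xi_2$ shows that $v=\frac{A\lambda}2\mathbb E[(\xi_1-\xi_2)(\log\xi_1-\log\xi_2)]>0$. ∎

## E Sample Complexity

*Proof of Proposition 5.1.* The number of transitions in a rollout is geometric with mean $\gamma/(1-\gamma)$.

For item 1, run a rollout of $\bar\pi$ from $s$ and output $\mu_s^b$, where $b$ is the last action played in $s$. By Proposition 4.1(3) and (7), the output is unbiased. Its entries lie in $[-C_2,0]$. Hoeffding's inequality and a union bound over the actions give the claim for the average of independent outputs.

For item 2, start from $\pi=\bar\pi$ and process the states in any order. At $s$, run a rollout of $\pi$ from $s$, let $b_s$ be the last action played in $s$, and replace $\pi$ by $\pi^{s\to b_s}$. By Proposition 4.1, each $b_s$ has its conditional law under $\mathbb Q_{\bar\pi}$ given the earlier ones. So $\mathbf b\sim\mathbb Q_{\bar\pi}$. Steps 2 and 3 of Theorem 4.2 complete the sample. ∎

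*Proof of Theorem 5.2.* For $s\in\mathcal S_E$, the count $N_1(s,a)$ is binomial with mean $Np_s\pi_E(a|s)$, where $p_s\ge p_{\min}$ is the probability that a trajectory visits $s$.

Let $\zeta=\tanh(\epsilon/2)$. By concavity, $\zeta\ge0.46\,\epsilon$. The multiplicative Chernoff bound shows that the count deviates from its mean by more than a fraction $\zeta$ with probability at most
$$2\exp\big(-\zeta^2Np_{\min}\pi_{\min}/3\big)\le\frac{\delta}{2SA}.$$

With probability at least $1-\delta/2$, no count deviates. The visited states are then exactly $\mathcal S_E$. At each of them, the counts, their sum and their maximum all lie within a factor $1\pm\zeta$ of the corresponding quantities for $Np_s\pi_E(\cdot|s)$. The error in (3) is therefore at most $\tau\log\frac{1+\zeta}{1-\zeta}=\tau\epsilon$.

For $s\in\mathcal U$, Proposition 4.1(3) and Hoeffding's inequality show that $|\widehat q(a|s)-q_{\rm unif}(a|s)|>\tau\epsilon/C_2$ has probability at most $\delta/(2SA)$. Since $v\le C_2$, a union bound and Theorems 4.5 and 4.6 complete the proof. ∎
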